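# Sample Complexity of Top-k Error: One Ranking for All k

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers with many ambiguous classes are judged by their top-$k$ error, often for several $k$ at once. The best member of a model changes with $k$, and uniform convergence deteriorates as classes are added. We prove that neither effect needs to be paid for in data. Let $V$ be the VC dimension of the pairwise label comparisons made by the model. From $O((V+\log\frac1{\epsilon\delta})/\epsilon^2)$ examples, one can learn a single randomized ranking that is within $\epsilon$ of the model's best top-$k$ error for every $k$ simultaneously. The bound depends neither on $k$ nor on the number of classes, and it is optimal whenever $\epsilon\ge2^{-V}$. The method holds a runoff vote among bagged classifiers and can be wrapped around any loss function. No loss function achieves the bound alone: a learner that returns a member of the model can need $\Omega(V\log k/\epsilon^2)$ examples for one $k$, even with linear scores.

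## 1. Introduction

When classes overlap, it is customary to give a classifier $k$ guesses. Lapin, Hein and Schiele [12] distinguished two goals in this setting: doing well for all $k$ at once, and minimizing the error for one given $k$. They showed that the softmax loss meets both goals if the scores are unrestricted and the data are infinite. For linear classifiers they found that the goals conflict, and they designed separate losses for each $k$.

In this paper, we ask what the two goals cost with a restricted model and finite data. The answer is that both cost essentially as much as one binary classification problem. We make no assumption on the data distribution, and the benchmark may be a different classifier for each $k$.

**Related work.** The calibration questions raised in [12] were pursued in [8, 21]. Yang and Koyejo [21] also showed that softmax can fail on linearly top-2 separable data. Norm-based generalization bounds for the top-$k$ SVM appear in [14].

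For $k=1$ and linear scores with $D$ parameters, Daniely and Shalev-Shwartz [6] obtained a bound that is free of the number of classes $m$ and optimal up to a factor $\log(D/\epsilon)$. General multiclass and list learning are governed by the DS and Natarajan dimensions [4, 5, 19]. In the agnostic list bounds of [19], the benchmark is a single-label hypothesis, and the Natarajan term necessarily carries a factor $k$.

The closest technique comes from adversarially robust learning, where the sample complexity does not depend on the size of the perturbation sets [17]. Montasser [16] and Hanneke and Shaeiri [10] obtained linear and optimal bounds there by bagging. For $k=1$, competing labels behave like perturbations, and one can predict the label that wins all pairwise majority votes. We regard independence of $m$ at $k=1$ as essentially belonging to that line of work. For larger $k$, majority voting is insufficient, since as many as $2k-1$ labels can each lose fewer than $k$ votes.

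**Contributions.** We introduce a voting rule that uses only $k$ guesses and attains the optimal rate, with no dependence on $k$. We then merge the resulting lists, which need not be nested, into one ranking. Finally, we prove matching lower bounds and show that it is necessary to leave the model. Table 1 gives an overview.

| Method | Scores | Target | Examples |
|---|---|---|---|
| Uniform convergence | any | one $k$ | $O(V\log m/\epsilon^2)$ |
| Compression [6] | linear | $k=1$ | $O(D\log(D/\epsilon)/\epsilon^2)$ |
| **Runoff** (Thm. 1) | any | one $k$ | $O(V/\epsilon^2)$ |
| **Runoff** (Thm. 1) | any | all $k$ | $O((V+\log\frac1\epsilon)/\epsilon^2)$ |
| Any learner (Prop. 4) | linear | one $k$ | $\Omega(D/\epsilon^2)$ |
| Any loss minimizer (Prop. 5) | linear | one $k$ | $\Omega(D\log k/\epsilon^2)$ |

*Table 1: Sample complexity at constant confidence. Linear scores have $V\le D$.*

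## 2. Predictors for Top-k Error

Examples $(x,y)$ are drawn independently from an arbitrary distribution on $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{1,\dots,m\}$. A *model* $\mathcal F$ is a set of classifiers $f:\mathcal X\to\mathbb R^m$. Label $y'$ *precedes* $y$ if $f_{y'}(x)>f_y(x)$, or if the scores are equal and $y'<y$.

For $y\in M\subseteq\mathcal Y$, let $r_f(x,y;M)$ be one plus the number of labels in $M$ that precede $y$. The top-$k$ accuracy, which is one minus the top-$k$ error, and its optimal value are

$$\operatorname{acc}_k(f)=\Pr\big(r_f(x,y;\mathcal Y)\le k\big),\qquad \operatorname{acc}_k^*=\sup_{f\in\mathcal F}\operatorname{acc}_k(f).$$

A *randomized ranking* $R$ assigns to each $x$ a distribution over orderings of $\mathcal Y$. We write $R_k(x,y)$ for the probability that $y$ is among the first $k$ labels, and $\operatorname{acc}_k(R)=\mathbb E R_k(x,y)$.

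We use $[\![\cdot]\!]$ for indicators and $C$ for absolute constants. Logarithms are natural unless a base is shown, and all maps are assumed measurable.

### 2.1. Pairwise Dimension and Simultaneous Optimality

**Definition 1.** The *pairwise dimension* of $\mathcal F$ is the VC dimension of the sets
$$\{(x,y,y') : y'\text{ precedes }y\text{ under }f\text{ at }x\},\qquad f\in\mathcal F.$$

Linear scores $f_y(x)=\langle w,\Psi(x,y)\rangle$ with $w\in\mathbb R^D$ have pairwise dimension at most $D$, because each comparison is a fixed homogeneous halfspace test on $w$ or its negation. The classifiers $f_y(x)=\langle w_y,x\rangle$ on $\mathbb R^d$ studied in [12] have $D=md$. With label embeddings or structured outputs, $D$ does not grow with $m$. A ReLU network with $p$ weights and $L$ layers that scores pairs $(x,y)$ has pairwise dimension $O(pL\log p)$, by applying [2] to two copies of it.

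**Theorem 1.** *Let $\mathcal F$ have pairwise dimension at most $V$, where $V\ge1$, and let $\epsilon,\delta\in(0,\frac12)$. There is a learner that, for every distribution, uses at most*
$$C\,\frac{V+\log(1/\epsilon)+\log(1/\delta)}{\epsilon^2}$$
*examples and returns a randomized ranking $R$ such that, with probability at least $1-\delta$,*
$$\operatorname{acc}_k(R)\ \ge\ \operatorname{acc}_k^*-\epsilon\qquad\text{for all }k=1,\dots,m.$$
*If the guarantee is required for one prescribed $k$, the term $\log(1/\epsilon)$ can be dropped.*

Every nonincreasing $[0,1]$-valued function of the rank is a nonnegative combination of top-$k$ indicators with total weight at most one. The same $R$ is therefore $\epsilon$-optimal for all such measures, including mean reciprocal rank.

We treat a fixed $k$ in this section and complete the proof in § 3.

### 2.2. Top-k Runoff

The event $r_f(x,y;\mathcal Y)\le k$ thresholds $m-1$ comparisons, and this is the source of overfitting. The *relative* position of $y$ in a shortlist is an average of comparisons, and it is much more stable. We let classifiers vote through this quantity.

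Fix a nonincreasing $\phi:\mathbb R\to[0,1]$ with $\phi(0)=1$, and put $\kappa=\int_0^1\phi$. Given a distribution $Q$ over classifiers, called *voters*, define

$$s(x,y;M)=\mathbb E_{f\sim Q}\,\phi\Big(\frac{r_f(x,y;M)-k}{|M|}\Big),\qquad s(x,y)=\min_{M\ni y}s(x,y;M).$$

The **top-$k$ runoff** at $x$ proceeds as follows.

1. Start with $M=\mathcal Y$.
2. While some $y\in M$ has $s(x,y;M)\le\kappa$, remove the smallest such $y$.
3. Return $q(x,y)=s(x,y;M)-\kappa$ for $y\in M$, and $q(x,y)=0$ for $y\notin M$.

A *fractional $k$-list* is a vector in $[0,1]^m$ whose entries sum to at most $k$. These vectors form the top-$k$ simplex $\Delta_k^\beta(k)$ of [12]. Lemma 4 will show that the entries can be realized as lower bounds on the probabilities of appearing among the first $k$ labels.

**Lemma 1.** *For every $Q$ and $x$, the vector $q(x,\cdot)$ is a fractional $k$-list, and $q(x,y)\ge s(x,y)-\kappa$ for all $y$.*

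*Proof.* Each voter assigns the ranks $1,\dots,|M|$ once each. Since $\phi$ is nonincreasing,
$$\sum_{y\in M}s(x,y;M)\le k+\sum_{j=1}^{|M|}\phi(j/|M|)\le k+\kappa|M|.$$
Applied to the final $M$, this gives the first claim, which is trivial if $M$ is empty. The second claim is immediate for a surviving label. For a removed label, the shortlist from which it was removed shows that $s(x,y)\le\kappa$. ∎

### 2.3. From Training Accuracy to Test Accuracy

We next show that $s$ is large at the true label, although it is a minimum over all shortlists. Let $\sigma_1,\dots,\sigma_t$ be independent uniform signs, and let $T=\{i:\sigma_i=1\}$ index a training set. We begin with an offset maximal inequality in the style of [15].

**Lemma 2.** *For nonempty $\mathcal G\subseteq\{-1,0,1\}^t$ and $0<\lambda\le\frac18$,*
$$\mathbb E\max_{g\in\mathcal G}\big(\langle\sigma,g\rangle-4\lambda\,|\operatorname{supp}g\setminus T|\big)\le\frac{\log|\mathcal G|}{\lambda}.$$

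*Proof.* For $g_i\ne0$, let $\xi=\lambda\sigma_ig_i-4\lambda^2[\![\sigma_i=-1]\!]$. Then $|\xi|\le1$, $\mathbb E\xi=-2\lambda^2$, and $\mathbb E\xi^2\le\frac12(1+\frac94)\lambda^2\le2\lambda^2$. Hence $\mathbb Ee^\xi\le1+\mathbb E\xi+\mathbb E\xi^2\le1$. Multiply over $i$, sum over $g$, and apply Jensen's inequality. ∎

For $\rho\in(0,1]$, we choose

$$\phi(v)=\begin{cases}1&v\le\rho^2,\\ \rho/\sqrt v&v>\rho^2,\end{cases}\qquad\text{so that }\kappa\le2\rho.\tag{1}$$

This function gives partial credit to labels that narrowly miss the list. The next lemma, which is the main step, shows that the credit pays for overfitting at every scale.

**Lemma 3.** *Let $\mathcal F$ have pairwise dimension at most $V$, where $1\le V\le\rho^2t$. Fix any examples $(x_i,y_i)_{i\le t}$ and any shortlists $M_i\ni y_i$, and put $v_i(f)=(r_f(x_i,y_i;M_i)-k)/|M_i|$. With $\phi$ as in (1),*
$$\mathbb E\sup_{f\in\mathcal F}\Big(\sum_{i\in T}[\![v_i(f)\le0]\!]-\sum_{i\notin T}\phi(v_i(f))\Big)\le900\rho t.$$

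*Proof.* **Covers.** Let $\mu$ be the law of $(x_i,y_i,y')$, where $i$ is uniform and $y'$ is uniform in $M_i$. Let $\operatorname{dist}(f,f')$ be the $\mu$-probability that $f$ and $f'$ disagree on whether $y'$ precedes $y_i$. Then
$$\frac1t\sum_i|v_i(f)-v_i(f')|\le\operatorname{dist}(f,f').\tag{2}$$
By Haussler's packing theorem [11], for $0<\eta\le1$ the class $\mathcal F$ has an $\eta$-cover in this distance with at most $e(V+1)(2e/\eta)^V\le(30/\eta)^V$ members.

Let $J$ be the integer with $2/\rho\le2^J<4/\rho$. For $j\le J$, put $\theta_j=4^{-j}$ and $\lambda_j=\rho2^j/32\le\frac18$. For $1\le j\le J$, fix a $\theta_j^2/2$-cover. Given $f$, let $f_j$ be a nearest member of that cover, and define
$$B_j=\{i:v_i(f_j)\le\theta_j\},\qquad E_j=\{i:|v_i(f)-v_i(f_j)|>\theta_j/2\}.$$
Also let $B_0=\{1,\dots,t\}$ and $E_0=\emptyset$. By (2), $|E_j|\le\theta_jt$. For $i\notin E_j$ we have
$$v_i(f)\le\theta_j/2\ \Longrightarrow\ i\in B_j\ \Longrightarrow\ v_i(f)\le3\theta_j/2.\tag{3}$$
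This includes $j=0$, since $v_i(f)\le1$.

**Chaining.** As $f$ varies, $g_j=\mathbf 1_{B_j}-\mathbf 1_{B_{j-1}}$ takes at most $(60\cdot16^j)^{2V}\le e^{14Vj}$ values. Let $Z_j$ be the maximum in Lemma 2 for this family, with $\lambda=\lambda_j$. Then
$$\sum_{j=1}^J\mathbb EZ_j\le\frac{448V}{\rho}\sum_{j\ge1}j2^{-j}\le896\rho t.$$
We have $|B_J\cap T|=|B_J\setminus T|+\langle\sigma,\mathbf 1\rangle+\sum_j\langle\sigma,g_j\rangle$. Together with (3), this gives
$$\sum_{i\in T}[\![v_i(f)\le0]\!]\le|E_J|+|B_J\setminus T|+\sum_j4\lambda_j|\operatorname{supp}g_j\setminus T|+\langle\sigma,\mathbf 1\rangle+\sum_jZ_j.$$
The exceptional indices contribute at most
$$2|E_J|+\sum_j4\lambda_j\big(|E_j|+|E_{j-1}|\big)\le\tfrac12\rho t+\tfrac58\rho t\le2\rho t.$$
The first three terms on the right are therefore at most $2\rho t+\sum_{i\notin T}c_i$, where
$$c_i=[\![i\in B_J\setminus E_J]\!]+\sum_{j=1}^J4\lambda_j[\![i\in\operatorname{supp}g_j\setminus(E_j\cup E_{j-1})]\!].$$
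Since $\mathbb E\langle\sigma,\mathbf 1\rangle=0$, it remains to prove $c_i\le\phi(v)$ for $v=v_i(f)$.

**Case $i\in B_J\setminus E_J$.** By (3), $v\le3\theta_J/2\le\rho^2$, so $\phi(v)=1$. Also $v\le\theta_j/2$ for all $j<J$. Thus $i\in B_j$ whenever $i\notin E_j$, the sum in $c_i$ vanishes, and $c_i=1$.

**Case $i\notin B_J\setminus E_J$.** Here $c_i\le\sum_j4\lambda_j\le1$, which suffices if $v\le\rho^2$. Otherwise, by (3), each contributing $j$ satisfies $v\le3\theta_{j-1}/2=6\cdot4^{-j}$, so $2^j\le\sqrt{6/v}$. Summing the geometric series gives $c_i\le\frac\rho4\sqrt{6/v}\le\phi(v)$. ∎

A *trainer* $A$ is any map from finite multisets of examples to $\mathcal F$, such as minimization of a regularized loss. For a sample $S$, we take as voters the classifiers $A(S_T)$, where $T$ is a uniformly random subset of its indices. Let $s_S$ denote the resulting score $s$.

For $S$ of size $t$, define the trainer's average training accuracy as
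$$a_k(S)=\frac2t\,\mathbb E_T\sum_{i\in T}[\![r_{A(S_T)}(x_i,y_i;\mathcal Y)\le k]\!].$$
Let $\hat a_k(S)$ be the largest empirical top-$k$ accuracy in $\mathcal F$. If $A$ minimizes the empirical top-$k$ error, then $a_k(S)\ge\hat a_k(S)$, because on each $S_T$ it does at least as well as the best classifier for $S$.

**Proposition 1.** *Let $\mathcal F$, $\rho$, $t$ and $\phi$ be as in Lemma 3. For every trainer and every sample $S$ of size $t$,*
$$\frac1t\sum_{i=1}^ts_{S^{\setminus i}}(x_i,y_i)\ \ge\ a_k(S)-1800\rho,$$
*where $S^{\setminus i}$ omits the $i$-th example.*

*Proof.* Let $M_i$ attain the minimum that defines $s_{S^{\setminus i}}(x_i,y_i)$. These shortlists depend on $S$ but not on $T$. Conditionally on $i\notin T$, the classifier $A(S_T)$ is a random voter for $S^{\setminus i}$. Hence
$$\mathbb E_T\sum_{i\notin T}\phi\big(v_i(A(S_T))\big)=\frac12\sum_is_{S^{\setminus i}}(x_i,y_i).$$
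A label in the top $k$ of $\mathcal Y$ is in the top $k$ of any shortlist containing it. So $\mathbb E_T\sum_{i\in T}[\![v_i(A(S_T))\le0]\!]\ge t\,a_k(S)/2$, and Lemma 3 finishes the proof. ∎

By exchangeability and Lemma 1, the expected test accuracy of the runoff is thus at least the expected training accuracy of its voters, minus $1802\sqrt{V/t}$.

### 2.4. Low Noise and Large Margins

A different $\phi$ gives fast rates when the error is small. It also handles norm-constrained linear scores in any dimension. We say that $f$ makes a *$\gamma$-margin error* on $(x,y)$ if at least $k$ labels $y'\ne y$ have $f_{y'}(x)\ge f_y(x)-\gamma$.

**Proposition 2.** *Consider either of the following settings.*

*(a) The model has pairwise dimension at most $V$, with $V\ge1$, and an error is a top-$k$ error.*

*(b) The model is $f_y(x)=\langle w,\Psi(x,y)\rangle$ with $\|w\|\le1$ and $\|\Psi(x,y)-\Psi(x,y')\|\le1$. An error is a $\gamma$-margin error, where $0<\gamma\le1$, and $V=\gamma^{-2}$.*

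*Let the trainer minimize the number of errors, and let $L$ be the infimum of the error probability over the model. Let $t\ge2V$, $\theta=V/t$ and $\phi(v)=[\![v\le2\theta]\!]$. The runoff trained on $t-1$ examples satisfies*
$$\mathbb E[1-q(x,y)]\le L+C\Big(\sqrt{L\,\theta\log(1/\theta)}+\theta\log(1/\theta)\Big).$$

*Proof.* Fix $S$ of size $t$, choose $M_i$ as in Proposition 1, and define $v_i$ and $\mu$ as in Lemma 3. We construct a family $\mathcal U$ of index sets with $\log|\mathcal U|\le CV\log(1/\theta)$. For each $f$, there will be $U\in\mathcal U$ and a set $E$ with $|E|\le\theta t$ such that
$$\{i:v_i(f)>2\theta\}\subseteq U\cup E,\qquad U\subseteq\{i:f\text{ errs on example }i\}\cup E.\tag{4}$$

In (a), let $f'$ be nearest to $f$ in a $\theta^2$-cover. Take $U=\{i:v_i(f')>\theta\}$ and $E=\{i:|v_i(f)-v_i(f')|>\theta\}$.

In (b), we use the Gaussian shift argument behind the dual Sudakov inequality [13]. Write $\psi=\Psi(x_i,y')-\Psi(x_i,y_i)$ and work in the span of these vectors. Let $G$ be an isotropic centered Gaussian with variance $\gamma^2/(32\log(8/\theta^2))$ per coordinate. By the Gaussian tail bound and Markov's inequality, the symmetric set
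$$H=\{u:\mu(|\langle u,\psi\rangle|>\gamma/4)\le\theta^2/2\}$$
has $\Pr(G\in H)\ge\frac12$. By symmetry of $H$, every $\|w\|\le1$ then satisfies
$$\Pr(G\in w+H)\ge\tfrac12\exp\big(-16V\log(8/\theta^2)\big).$$
A maximal set of such $w'$ with disjoint translates $w'+H$ therefore has the required size. By maximality, every $w$ has a $w'$ in this set with $\mu(|\langle w-w',\psi\rangle|>\gamma/2)\le\theta^2$.

Let $E$ contain the indices $i$ at which $|\langle w-w',\psi\rangle|>\gamma/2$ for more than $\theta|M_i|$ labels of $M_i$. Let $n_i$ count the $y'\in M_i\setminus\{y_i\}$ with $\langle w',\psi\rangle\ge-\gamma/2$. Then $U=\{i:1+n_i>k+\theta|M_i|\}$ satisfies (4).

In both settings, apply Lemma 2 to the vectors $-\mathbf 1_U$. For the set $U$ associated with $A(S_T)$, it gives
$$(1-4\lambda)\,\mathbb E_T|U\setminus T|\le\mathbb E_T|U\cap T|+\lambda^{-1}\log|\mathcal U|.$$
Averaged over $S$ and $T$, the number of training errors is at most $tL/2$. As in Proposition 1, the expected number of $i\notin T$ with $v_i(A(S_T))>2\theta$ is $\frac t2\mathbb E[1-s(x,y)]$. Using (4), Lemma 1, $\kappa=2\theta$ and $(1-4\lambda)^{-1}\le1+8\lambda$, we obtain
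$$\mathbb E[1-q(x,y)]\le(1+8\lambda)L+C\lambda^{-1}\theta\log(1/\theta).$$
Optimizing over $\lambda\in(0,\frac18]$ proves the claim. ∎

## 3. Aggregation Method

The lists for different $k$ may be disjoint, so no ranking can reproduce all of them. However, a ranking can match any weighted average of them, whatever the true label is.

**Merging the lists.** The following lemma is a form of Rado's description of the permutohedron [20].

**Lemma 4.** *For $k\in\mathcal K\subseteq\{1,\dots,m\}$, let $q_k$ be a fractional $k$-list and let $\omega_k\ge0$. There is a distribution over orderings whose top-$k$ probabilities $R_k(y)$ satisfy*
$$\sum_k\omega_kR_k(y)\ge\sum_k\omega_kq_k(y)\qquad\text{for every }y.$$

*Proof.* Consider the finite zero-sum game in which one player chooses an ordering, the other chooses $y$, and the first receives
$$\sum_k\omega_k\big([\![y\text{ is among the first }k]\!]-q_k(y)\big).$$
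Against a distribution $p$ over labels, sort the labels by decreasing $p$. For every $k$, the first $k$ labels have mass at least $\langle p,q_k\rangle$. The expected payoff is nonnegative, and the minimax theorem gives the claim. ∎

**Learning the weights.** We combine Lemma 4 with exponential weights [9], following Blackwell's approachability argument [3]. A similar scheme is used for omniprediction in [18].

Let $K=|\mathcal K|$, and suppose that lists $q_k^t(x,\cdot)$ are available at the start of each of $n$ rounds. In round $t$, apply Lemma 4 at every $x$ with weights $\omega^t$ to obtain $R^t$. Then observe $(x_t,y_t)$ and update
$$g_k^t=q_k^t(x_t,y_t)-R_k^t(x_t,y_t),\qquad \omega_k^{t+1}=\omega_k^te^{\eta g_k^t},$$
where $\eta=\sqrt{2\log K/n}$ and the initial weights are $1$.

**Proposition 3.** *For any lists and any examples, $\sum_tg_k^t\le\sqrt{2n\log K}$ for all $k\in\mathcal K$.*

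*Proof.* Lemma 4 gives $\langle\omega^t,g^t\rangle\le0$, which settles $K=1$. Since $|g_k^t|\le1$, Hoeffding's lemma shows that the total weight grows by a factor of at most $e^{\eta^2/2}$ per round. Hence $\eta\sum_tg_k^t\le\log K+n\eta^2/2$. ∎

**The learner.** Take a trainer $A_k$ for each $k\in\mathcal K$ and draw $2n$ examples, where $n\ge V$. Let $S^t$ denote the first $t$ examples, and use (1) with $\rho=\sqrt{V/n}$. For $t=n+1,\dots,2n$, let $q_k^t$ be the top-$k$ runoff with trainer $A_k$ on $S^{t-1}$, and form $R^t$ as above. Return the uniform mixture $R$ of these $n$ rankings.

**Theorem 2.** *Let $\mathcal F$ have pairwise dimension at most $V$, where $V\ge1$. For any trainers and any $\alpha>0$, with probability at least $1-2Ke^{-2n\alpha^2}$, every $k\in\mathcal K$ satisfies*
$$\operatorname{acc}_k(R)\ge\frac1n\sum_{t=n+1}^{2n}a_k(S^t)-1802\sqrt{\frac Vn}-\sqrt{\frac{2\log K}n}-2\alpha.$$

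*Proof.* We use the forward and reverse martingale argument of [1]; see also [7]. Fix $k$ and write $s_t=s_{S^{t-1}}(x_t,y_t)$.

The ranking $R^t$ is determined before example $t$ is seen. By the Azuma–Hoeffding inequality, except with probability $e^{-2n\alpha^2}$,
$$\operatorname{acc}_k(R)\ge\frac1n\sum_tR_k^t(x_t,y_t)-\alpha.$$
By Proposition 3 and Lemma 1,
$$\frac1n\sum_tR_k^t(x_t,y_t)\ge\frac1n\sum_ts_t-2\rho-\sqrt{2\log K/n}.$$

Let $\mathcal H_t$ be the $\sigma$-field generated by the *multiset* $S^t$ and the sequence of later examples. Then $\mathcal H_t\subseteq\mathcal H_{t-1}$. The variable $s_t\in[0,1]$ is $\mathcal H_{t-1}$-measurable, because the distribution of voters does not depend on the order of the sample. Given $\mathcal H_t$, example $t$ is a uniform member of $S^t$. Proposition 1 therefore gives
$$\mathbb E[s_t\mid\mathcal H_t]\ge a_k(S^t)-1800\rho.$$
Apply the Azuma–Hoeffding inequality with $t$ decreasing. Except with probability $e^{-2n\alpha^2}$,
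$$\frac1n\sum_ts_t\ge\frac1n\sum_ta_k(S^t)-1800\rho-\alpha.$$
Combine these bounds and take a union bound over $k$. ∎

Taking $\mathcal K=\{1,\dots,m\}$ would reintroduce $\log m$. We avoid this by using the monotonicity of optimal accuracy in $k$.

*Proof of Theorem 1.* Let $\alpha=\epsilon/10$ and $\bar K=1+1/\alpha$. Let each $A_k$ minimize the empirical top-$k$ error.

**Choice of $\mathcal K$.** Draw an independent sample $S'$ of size $2n$, and put $b_k=\mathbb E\hat a_k(S')$. Then $b_k\ge\operatorname{acc}_k^*$, and both $b_k$ and $\hat a_k(S')$ are nondecreasing in $k$. For each integer $0\le j\le1/\alpha$, put into $\mathcal K$ the smallest $k$ with $\hat a_k(S')\ge j\alpha$. Such a $k$ exists because $\hat a_m=1$, and $K\le\bar K$.

The value of $\lfloor b_k/\alpha\rfloor$ splits $\{1,\dots,m\}$ into at most $\bar K$ intervals. Apply McDiarmid's inequality, with deviation $\alpha$, to the lower tail of $\hat a_k(S')$ at each left endpoint and to the upper tail at each right endpoint. By monotonicity, except with probability $2\bar Ke^{-4n\alpha^2}$,
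$$|\hat a_k(S')-b_k|\le2\alpha\qquad\text{for all }k.$$
Each $k$ has some $k'\in\mathcal K$ with $k'\le k$ and $\hat a_{k'}(S')\ge\hat a_k(S')-\alpha$. On the event above,
$$b_{k'}\ge\operatorname{acc}_k^*-5\alpha.\tag{5}$$

**Accuracy on $\mathcal K$.** Condition on $S'$ and run the learner. For $t\le2n$ we have $\mathbb E\hat a_k(S^t)\ge b_k$, since an empirical accuracy on $2n$ examples is the average of those on their $t$-element subsets. Changing one example changes $\frac1n\sum_t\hat a_k(S^t)$ by at most $1/n$. By McDiarmid's inequality, this average is at least $b_k-\alpha$ for all $k\in\mathcal K$, except with probability $\bar Ke^{-n\alpha^2}$.

Choose $n$ so that
$$1802\sqrt{V/n}\le\alpha,\qquad\sqrt{2\log\bar K/n}\le\alpha,\qquad5\bar Ke^{-n\alpha^2}\le\delta.$$
Then $4n$ is of the order stated in the theorem. Since $a_k\ge\hat a_k$, Theorem 2 gives $\operatorname{acc}_{k'}(R)\ge b_{k'}-5\alpha$ for all $k'\in\mathcal K$. Together with (5), we get, with probability at least $1-\delta$ and for every $k$,
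$$\operatorname{acc}_k(R)\ge\operatorname{acc}_{k'}(R)\ge\operatorname{acc}_k^*-10\alpha.$$
For one prescribed $k$, take $\mathcal K=\{k\}$ and replace $\bar K$ by $1$. ∎

**Runtime.** It is not necessary to train on all subsets. For each $t$ and $k$, draw $O((m+\log(nK/\delta))/\alpha^2)$ voters. By Hoeffding's inequality and a union bound over shortlists, all scores $s(x_t,y_t;M)$ are then accurate to within $\alpha$, except with probability $\delta$. Lemma 1 holds for the sampled voters as well, so Theorem 2 loses only a further $\alpha$. Lemma 4 is a linear program over doubly stochastic matrices.

The method thus takes polynomial time and polynomially many calls to the trainers. With the convex losses of [12], it efficiently produces one ranking whose test accuracy nearly matches, for each $k$, the training accuracy of the loss chosen for that $k$. Theorem 1 requires exact top-$k$ minimization, which is computationally hard in general.

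## 4. Synthetic Examples

In this section, we show that the rate cannot be improved and that members of the model cannot attain it. The lower bounds reduce to a standard estimation problem.

**Sampling.** Let $\epsilon,\delta\le\frac18$ and $\beta=4\epsilon$. There are $N$ coins with unknown signs $\tau\in\{\pm1\}^N$. An observation $(c,b)$ consists of a uniform coin $c$ and a sign $b$ that equals $\tau_c$ with probability $(1+\beta)/2$.

Each construction turns observations into labeled examples without using $\tau$. Given a predictor, let $q_c^b$ be its top-$k$ accuracy on examples produced from $(c,b)$.

**Lemma 5.** *Suppose that $\operatorname{acc}_k^*\ge(1+\beta)/2$ for all $\tau$, and that every possible output of a learner satisfies $\sum_c(q_c^++q_c^-)\le N$. If the learner is $\epsilon$-optimal with probability at least $1-\delta$ for every $\tau$, it needs $\Omega((N+\log(1/\delta))/\epsilon^2)$ examples.*

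*Proof.* Put $h_c=q_c^+-q_c^-\in[-1,1]$. The accuracy is at most $\frac12+\beta\langle\tau,h\rangle/(2N)$, so $\epsilon$-optimality forces $\langle\tau,h\rangle\ge N/2$. As $\delta\le\frac18$, this gives $\mathbb E\langle\tau,h\rangle\ge N/4$.

Flipping one sign changes the law of an observation by KL divergence $\frac\beta N\log\frac{1+\beta}{1-\beta}\le4\beta^2/N$. With $n$ examples and uniform $\tau$, Pinsker's inequality gives $\mathbb E\tau_ch_c\le\beta\sqrt{2n/N}$. Hence $n\ge N/(32\beta^2)$.

The learner also distinguishes $\tau=\mathbf 1$ from $\tau=-\mathbf 1$. The Bretagnolle–Huber inequality gives $4\delta\ge e^{-4n\beta^2}$, which supplies the second term. ∎

**Proposition 4.** *The following lower bounds hold for every learner and one prescribed $k$.*

*(a) For all integers $V,k\ge1$, some linear model with $V$ parameters requires $\Omega((V+\log(1/\delta))/\epsilon^2)$ examples.*

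*(b) For $d\ge3$ and every $k\le m/2$, the model $f_y(x)=\langle w_y,x\rangle$ on $\mathbb R^d$ requires $\Omega((md+\log(1/\delta))/\epsilon^2)$ examples.*

*Proof.* (a) Use $N=V$ coins, labels $(j,b)$ with $j\le k$ and $b=\pm1$, and scores $b\langle w,x\rangle$. Turn $(c,b)$ into the example $(e_c,(j,b))$ with $j$ uniform. The choice $w=\tau$ has accuracy $(1+\beta)/2$. Any predictor with $k$ guesses has $q_c^++q_c^-\le1$.

(b) Let $G=\lfloor m/(2k)\rfloor$, and take distinct unit vectors $u_1,\dots,u_G\in\mathbb R^2$. Coins are triples $c=(g,j,a)$ with $g\le G$, $j\le k$ and $a\le d-2$, so $N\ge md/12$. Turn $(c,b)$ into the input $(u_g,e_a)$ with label $(g,j,b)$.

Give this label the weight vector $(\Lambda u_g,\,b\,\tau_{g,j,\cdot})$, and give unused labels weight zero. For large $\Lambda$, the top $k$ labels at $(u_g,e_a)$ are $(g,j,\tau_{g,j,a})$ for $j\le k$. The accuracy is $(1+\beta)/2$. For any predictor, the $k$ coins that share an input satisfy $\sum_j(q_c^++q_c^-)\le k$.

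Lemma 5 applies in both cases. ∎

With Theorem 1, part (b) determines the sample complexity of the model in [12], up to absolute constants, for every $k\le m/2$.

We now turn to learners that stay in the model, as the minimizer of any loss does. They cannot be optimal for two values of $k$ at once. Take one input and four labels, with scores $w\cdot(4,3,2,1)$ and probabilities $(0.4,0,0.3,0.3)$. The top-1 and top-2 accuracies are $(0.4,0.4)$ for $w\ge0$ and $(0.3,0.6)$ for $w<0$. Such learners also lose for a single $k$.

**Proposition 5.** *For every $k\ge2$ and even $D$, there is a linear model with $D$ parameters and fewer than $4k$ labels for which any learner that returns a member of the model, or a mixture of members, needs $\Omega(D\log k/\epsilon^2)$ examples.*

*Proof.* Let $\ell=\lceil\log_2k\rceil$, so that $2^{\ell-1}\le k-1$. Write the integers $0\le\nu<2^\ell$ in binary, and regard each digit as a sign. Split $w$ into $D/2$ pairs. Coins are $c=(a,j)$ with $a\le D/2$ and $j\le\ell$.

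An observation $(a,j,b)$ is used as the input. Its label is always $m$, which has score zero and loses ties. If $(u,u')$ is the $a$-th pair of weights, the other labels have the following scores.

- There are $k$ labels with score $-u$ and $k$ labels with score $u-2^\ell u'$.
- There are $k-1-2^{\ell-1}$ labels with score $u'$.
- For each $\nu$ whose $j$-th digit differs from $b$, there are two labels, with scores $u-\nu u'$ and $(\nu+1)u'-u$.

In total, $m=3k+2^{\ell-1}<4k$.

Unless $0<u<2^\ell u'$, the first group forces a top-$k$ error. If $0<u<2^\ell u'$, the number of labels preceding $m$ is
$$k-1+\big|\{\nu:\text{the }j\text{-th digit of }\nu\text{ differs from }b,\ \ u/u'\in[\nu,\nu+1]\}\big|.$$
The ratio $u/u'$ lies in some interval $[\nu,\nu+1]$. Hence no classifier is correct for both values of $b$, and $q_c^++q_c^-\le1$, also for mixtures.

Conversely, for each $a$ set $u'=1$ and $u=\nu+\frac12$, where $\nu$ has digits $\tau_{a,\cdot}$. This classifier is correct exactly when $b=\tau_{a,j}$. Lemma 5 applies with $N=D\ell/2$. ∎

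## 5. Conclusion

One randomized ranking can match the best top-$k$ error of a model for all $k$, with a sample size that is independent of $k$ and of the number of classes. The conflict between different $k$ observed in [12] comes from returning a single member of the model. Changing the loss cannot remove that conflict, whereas aggregation can.

We have not optimized the constants, and Theorem 1 is a statistical result that assumes exact empirical minimization. It remains open whether its additive $\log(1/\epsilon)$ is needed when $\epsilon$ is much smaller than $2^{-V}$.
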